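\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Bcal{\mathcal B}
\def\Pcal{\mathcal P}

\begin{document}
\title{Differential Abundance Test in Compositional Data\\ up to the Limit of Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential abundance in compositional data is identifiable when more than half of the $d$ components are non-differential. However, the family-wise error guarantee of Wang's robust differential abundance (RDB) test covers only $O(\sqrt d)$ differential components and weak dependence. We close this gap in two steps. First, we extend the guarantee of the RDB test to a number of differential components of order $d\log\log d/\sqrt{\log d}$, and find the exact constant beyond which its error rate can tend to one. Second, we propose a test that controls the error rate in finite samples, under arbitrary dependence, for any number $s<d/2$ of differential components. It detects effects of $\sqrt{2\log d}+2\sqrt{2\log\{d/(d-2s)\}}$ standard errors, to first order and without knowing $s$. A matching lower bound shows that both constants are optimal. We prove the corresponding results for the false discovery rate.
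\end{abstract}

\section{Introduction}

Sequencing experiments, such as microbiome and RNA-seq studies, measure proportions rather than absolute abundances. A change in one component alters the proportions of all the others, so a differential abundance test must judge each component against a reference \citep{mandal,lin,brill}. The reference is usually unknown, and frequent zero counts make it difficult to find through log-ratios.

The robust differential abundance (RDB) test of \citet{wang} deals with both problems by iterating two-sample $t$ tests on renormalized proportions. The main theorem of that paper gives asymptotic control of the family-wise error rate (FWER). It assumes that $O(\sqrt d)$ of the $d$ components are differential, that the others are weakly dependent and of comparable precision, that studentized means have median zero and regular densities, and that the sample size $m$ satisfies $\log^3d=o(m)$. Identifiability, in contrast, requires only a non-differential majority.

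This leaves three questions: (i) how far does the guarantee of the RDB test extend, (ii) can another test be valid whenever the hypotheses are identifiable, and (iii) how much power must such a test give up? We answer all three.

Theorem~\ref{thm:rdb} shows that the RDB test remains valid up to an explicit multiple of $d\log\log d/\sqrt{\log d}$ differential components, and can fail beyond it. We then introduce the graded vote test, which uses the same $t$ statistics. Theorem~\ref{thm:fwer} bounds its FWER by $\alpha$, with no remainder term, for any number $s<d/2$ of differential components and any dependence. It needs a third moment bound and a sample size of order $\log d$. Theorems~\ref{thm:power} and~\ref{thm:minimax} show that the test attains the minimax detection boundary, which is
$$
\sqrt{2\log d}+2\sqrt{2\log\frac{d}{d-2s}}
$$
standard errors. To first order, this equals the threshold of Bonferroni's test with a known normalization exactly when $d-2s=d^{1-o(1)}$. It is three times as large when the majority has a bounded margin.

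Two extensions give the boundary under false discovery rate (FDR) control, and a conservative version of the test that needs no moment condition.

\section{Model and Reference-based Hypothesis}

\subsection{Model and Notation}

We use the model of \citet{wang}. Sample $j=1,\ldots,m_k$ of population $k=1,2$ has absolute abundances $A_{k,j}\in[0,\infty)^d$, relative abundances $P_{k,j}=A_{k,j}/\sum_iA_{k,j,i}$ and sequencing depth $N^*_{k,j}\ge1$. Given these, we observe $N_{k,j}\sim{\rm multinomial}(N^*_{k,j},P_{k,j})$ and set $\hat P_{k,j}=N_{k,j}/N^*_{k,j}$. The samples are independent, and identically distributed within each population. The depth distribution may differ between populations.

Let $Q_{k,i}$ and $\sigma_{k,i}^2$ be the mean and variance of $\hat P_{k,j,i}$, and let $\bar P_{k,i}$ and $\hat\sigma^2_{k,i}$ be the sample mean and the unbiased sample variance. Throughout, $d\ge3$, $m=\min(m_1,m_2)\ge2$, $0<\alpha<1/2$ and $L=\log(d/\alpha)$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Asymptotic statements refer to $d\to\infty$ with $\alpha$ fixed, and in them all $\sigma_{k,i}$ are assumed positive.

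Our basic condition is that, for some $\kappa\ge1$,
\begin{equation}\label{eq:mom}
\EE|\hat P_{k,j,i}-Q_{k,i}|^3\le\kappa\sigma_{k,i}^3\qquad\text{for all }k,i.
\end{equation}
It involves only marginal distributions and allows zero counts. The value of $\kappa$ may grow with $d$.

\subsection{Reference-based Hypothesis}

Assume $Q_{1,i}+Q_{2,i}>0$ for all $i$, and that for some $b>0$ the set
$$
I_0=\{i:Q_{1,i}=bQ_{2,i}\}\qquad\text{satisfies}\qquad|I_0|>d/2.
$$
Two majorities intersect, so $b$ is unique. The fraction $1/2$ cannot be lowered \citep[Proposition 1]{wang}. The differential components form the set $I_1=\{1,\ldots,d\}\setminus I_0$. A test that reports $\hat I_1$ has
$$
{\rm FWER}=\PP(\hat I_1\cap I_0\ne\emptyset),\qquad{\rm FDR}=\EE\frac{|\hat I_1\cap I_0|}{\max(|\hat I_1|,1)}.
$$
For a candidate value $\beta>0$ of $b$, Welch's statistic is
$$
R_i(\beta)=\frac{\bar P_{1,i}-\beta\bar P_{2,i}}{D_i(\beta)},\qquad D_i^2(\beta)=\frac{\hat\sigma^2_{1,i}}{m_1}+\beta^2\frac{\hat\sigma^2_{2,i}}{m_2},
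$$
where $0/0=0$ and otherwise $x/0=\pm\infty$. Let $B_i(\beta)$ be $D_i(\beta)$ with $\sigma_{k,i}$ in place of $\hat\sigma_{k,i}$. We use repeatedly that \emph{$R_i$ is nonincreasing in $\beta$}. This is immediate if $D_i=0$, and otherwise
$$
R_i'(\beta)=-\left(\bar P_{2,i}\hat\sigma_{1,i}^2/m_1+\beta\bar P_{1,i}\hat\sigma^2_{2,i}/m_2\right)/D_i^3(\beta)\le0.
$$

\subsection{Existing Methods for Reference-based Hypothesis}

Most methods estimate a reference and then test against it. \citet{brill} select a reference set, and their test relies on that set being non-differential. \citet{lin} and \citet{zhou} estimate a common bias on the log scale, and the latter prove asymptotic FDR control. \citet{clausen} avoid pseudo-counts and give large-sample tests of fold changes relative to a smoothed median, which in general differs from $b$.

The RDB test maintains a set $V$, which initially contains all components. It computes $R_i(\beta_V)$ for $i\in V$, where $\beta_V=\sum_{i\in V}\bar P_{1,i}/\sum_{i\in V}\bar P_{2,i}$, and compares their median with a threshold $M>0$. If the median is at least $M$, it reports the components whose statistics lie below a negative critical value. If the median is at most $-M$, it reports those above a positive critical value. Otherwise it tests in both directions. The reported components leave $V$, and the step is repeated until nothing is reported.

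The Gaussian analogue of our problem is inference with an unknown null distribution \citep{efron}. For independent observations, \citet{roquain} study when the oracle Benjamini--Hochberg procedure can be mimicked, \citet{kotekal} find the minimax rate for estimating the null mean for all $s<d/2$, and \citet{wcg} study adaptive confidence intervals for it. \citet{kotekal} identify the role of the margin $d-2s$, and obtain the estimation rate $\sqrt{\log\{ed/(d-2s)\}}$ under heavy Huber contamination. With a known null and sparse signals, the sharp boundaries are $\sqrt{2\log d}+\sqrt{2\log s}$ for exact recovery \citep{butucea} and $\sqrt{2\log(d/s)}$ for multiple testing \citep{abraham}. We know of no earlier sharp detection boundary for an unknown reference under arbitrary dependence.

\section{Range of Validity of the RDB Test}

We allow any tuning, depending only on $d$ and $\alpha$, in which $M=O(1/\sqrt{\log d})$ and all critical values equal $\sqrt{2\log d}+O(1/\sqrt{\log d})$, uniformly over the iterations. This includes the recommended choice of \citet{wang}, namely $M=\sqrt{2\log d/d}$ with critical values $\sqrt{2L}$ and $\sqrt{2L}+0.2M$.

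Fix $C_p>0$ and $C_r\ge1$. The first condition is that, whenever each event $E_i$ is determined by the observed proportions of component $i$,
\begin{equation}\label{eq:dep}
{\rm Var}\Big(\sum_{i\in I_0}1_{E_i}\Big)\le C_p\frac{d^2}{\log d}.
\end{equation}
The dependence condition of \citet{wang} is stronger, since it bounds this variance by $C_pd$. The second condition is Assumption 4 of that paper:
\begin{equation}\label{eq:even}
\max_{i\in I_0}\frac{Q_{1,i}}{B_i(\beta)}\le\frac{C_r}{|I_0|}\sum_{i\in I_0}\frac{Q_{1,i}}{B_i(\beta)}\qquad\text{for all }\beta>0.
\end{equation}

\begin{theorem}\label{thm:rdb}
Consider the RDB test, fix $\eta\in(0,1)$, and let
$$
s^*=\frac{d\log\log d}{2C_r\sqrt{\pi\log d}}.
$$
\begin{enumerate}[label=(\alph*)]
\item Suppose \eqref{eq:mom}--\eqref{eq:even} hold and $\kappa^2\log^3d=O(m)$. If $|I_1|\le(1-\eta)s^*$, then ${\rm FWER}\to0$.
\item There are models with $|I_1|\le(1+\eta)s^*$ that satisfy the other conditions of (a) and have ${\rm FWER}\to1$.
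\item For $C_r=2$, there are models with $|I_1|=1$ that satisfy all conditions of (a) except \eqref{eq:dep} and have ${\rm FWER}\ge1/2-o(1)$.
\end{enumerate}
\end{theorem}

Part (a) extends Theorem 2 of \citet{wang} from $O(\sqrt d)$ to $d^{1-o(1)}$ differential components, for the same algorithm. It replaces the median and density assumptions of that theorem by \eqref{eq:mom}. No moment condition is listed there, but the proof uses uniform relative accuracy of the sample variances and a uniform normal approximation, which is what \eqref{eq:mom} supplies here. Parts (b) and (c) show that going further requires a different test.

\section{Graded Vote Test}

\subsection{Infinite Sample Size}

Let $h=\lfloor d/2\rfloor+1$. If the means were known, component $i$ could vote for $\beta$ when $Q_{1,i}=\beta Q_{2,i}$. Then $b$ would be the only candidate with at least $h$ votes, and $I_1$ would be the set of components that did not vote for it.

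With noise, one could let each component vote for every point of a simultaneous confidence interval, as in the searching method of \citet{guo} for invalid instruments. That leaves an uncertainty of order $\sqrt{\log d}$ standard errors about $b$, even when $I_1$ is empty. We instead count votes at several levels. A candidate needs more than $h/2$ votes from short intervals, more than $3h/4$ from longer intervals, and so on.

\subsection{Finite Sample Size}

Choose $\epsilon\in(0,1]$, by default $\epsilon=\min\{1,(L/m)^{1/3}\}$, and set
$$
p_i(\beta)=2\bar\Phi\{|R_i(\beta)|/(1+\epsilon)\}.
$$
Write $p_{(1)}(\beta)\le\cdots\le p_{(d)}(\beta)$ for the ordered values. For $1\le l\le\ell=\lceil\log_2d\rceil$, let $r_l=\lceil h/2^l\rceil$ and $w_l=l(l+1)2^l$. The graded vote test has three steps.
\begin{enumerate}[label=(\alph*)]
\item Compute $G(\beta)=\min_{1\le l\le\ell}w_l\,p_{(d-h+r_l)}(\beta)$.
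\item Retain the candidates $\hat\Bcal=\{\beta>0:G(\beta)\ge\frac12\min(\alpha,\sup G)\}$.
\item Put $\bar p_i=\sup_{\beta\in\hat\Bcal}p_i(\beta)$ and report $\hat I_1=\{i:\bar p_i\le\alpha/(2d)\}$.
\end{enumerate}
The term $\sup G$ serves only to make $\hat\Bcal$ nonempty. Each set $\{\beta:p_i(\beta)\ge u\}$ is an interval of the type introduced by \citet{fieller}, so a level set of $G$ is found by sorting $O(d\log d)$ endpoints. No pseudo-count is needed.

The ingredients are classical. The statistic $G$ is a partial conjunction $p$-value \citep{heller}, built from order statistics in the manner of \citet{ruger} and \citet{hommel}. Step (c) is the device of \citet{berger}. The new point is that this combination attains the exact boundary for all $s$ at once.

\subsection{Family-wise Error Rate Control}

\begin{theorem}\label{thm:fwer}
There is an absolute constant $C_0\ge1$ with the following property. If $|I_0|>d/2$, \eqref{eq:mom} holds and $C_0\kappa\sqrt{L/m}\le\epsilon$, then the graded vote test satisfies
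$$
\PP(\hat I_1\cap I_0\ne\emptyset)\le\alpha.
$$
\end{theorem}

With the default $\epsilon$, it suffices that $m\ge(C_0\kappa)^6\log(d/\alpha)$. There is no condition on sparsity, dependence or relative precision.

\subsection{Power Analysis}

Put $b_i=Q_{1,i}/Q_{2,i}$. We measure the effect of component $i$ by $\rho_i=\rho(b_i,b)$, where
$$
\rho(\beta,\beta')=\frac{|\beta-\beta'|}{\max(\beta,\beta')}=1-e^{-|\log(\beta/\beta')|}.
$$
The function $\rho$ is a metric, and for small effects it is equivalent to the absolute log fold change. The standard error on this scale is
$$
\tau_i=\left(\frac{\sigma^2_{1,i}}{m_1Q_{1,i}^2}+\frac{\sigma^2_{2,i}}{m_2Q_{2,i}^2}\right)^{1/2}.
$$
Some statements need all sample variances to be accurate simultaneously. For these we assume, with $K$ fixed, that
\begin{equation}\label{eq:tail}
\EE\exp\left(\frac{|\hat P_{k,j,i}-Q_{k,i}|}{K\sigma_{k,i}}\right)\le2\quad\text{for all }k,i,\qquad\log^2d=o(m).
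\end{equation}

\begin{theorem}\label{thm:power}
Assume the conditions of Theorem~\ref{thm:fwer}, with $\epsilon\to0$. Suppose that at least $d-s$ components of $I_0$ have $\tau_i\le\tau$, where $s<d/2$. Suppose also that either $d/(d-2s)$ is bounded or \eqref{eq:tail} holds. Fix $\eta>0$ and let $\omega\to\infty$ arbitrarily slowly. Then $\PP(i\in\hat I_1)\to1$, uniformly over the components with
$$
\rho_i\ge(1+\eta)\left(\tau_i\sqrt{2\log d}+2\tau\sqrt{2\log\frac d{d-2s}}\right)+\omega\tau.
$$
\end{theorem}

The effects of the other differential components are unrestricted. To state the converse, fix $v>0$ and $K\ge8\max(1,\sqrt v)$, and let $\log^2d=o(m)$. Let $\Pcal(s)$ be the class of models that satisfy \eqref{eq:tail}, $|I_1|\le s$, and $0<\sigma^2_{k,i}\le vQ^2_{k,i}$ for all $k,i$. On this class,
$$
\tau_i\le\tau:=\sqrt{v(1/m_1+1/m_2)}.
$$
Condition \eqref{eq:mom} holds with $\kappa=12K^3$, so Theorem~\ref{thm:fwer} applies to the default $\epsilon$ for large $d$. For $1\le s_1\le s<d/2$, define
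$$
\mu^*(s,s_1)=\sqrt{2\log\frac d{s_1}}+2\sqrt{2\log\frac d{d-2s}}.
$$

\begin{theorem}\label{thm:minimax}
Let $1\le s<d/2$ be any sequence and fix $\eta\in(0,1)$. Let $\hat I_1$ be the graded vote test with the default $\epsilon$. Let $\tilde I_1$ be any test, possibly depending on $s$, with ${\rm FWER}\le\alpha+o(1)$ uniformly on $\Pcal(s)$.
\begin{enumerate}[label=(\alph*)]
\item Uniformly over $\Pcal(s)$ and over components with $\rho_i\ge(1+\eta)\tau\mu^*(s,1)$, we have $\PP(i\in\hat I_1)\to1$. Conversely, some model in $\Pcal(s)$ has a component with $\rho_i\ge(1-\eta)\tau\mu^*(s,1)$ and yet
$$
\PP(\tilde I_1\ne\emptyset)\le2\alpha+o(1).
$$
\item Let $\mu^\circ=\sqrt{2\log d}+\sqrt{2\log s}$. Uniformly over models in $\Pcal(s)$ with $\min_{i\in I_1}\rho_i\ge(1+\eta)\tau\mu^\circ$, we have $\PP(I_1\subset\hat I_1)\to1$. Conversely, some model in $\Pcal(s)$ with $\min_{i\in I_1}\rho_i\ge(1-\eta)\tau\mu^\circ$ has $\PP(I_1\subset\tilde I_1)\le\alpha+o(1)$.
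\end{enumerate}
\end{theorem}

The second term of $\mu^*$ arises because a cluster of weaker differential components can pass for the reference. Part (b) shows that this cost disappears when every effect is large enough for exact recovery. It is the counterpart of Theorem 3 of \citet{wang}, which assumes independent abundances and $s=O(\sqrt d)$, and whose proof works with a noncentrality just above $2\sqrt{2\log d}$. In that range, $\mu^\circ\le(1+2^{-1/2}+o(1))\sqrt{2\log d}$.

\section{Extensions of the Graded Vote Test}

\subsection{False Discovery Rate Control}

\citet{wang} proposes an FDR version of the RDB test without proof. For the graded vote test, we replace step (c) by a step-up rule of the kind studied by \citet{blanchard}. Put $H_l=\{i:\bar p_i\le\alpha/(2w_l)\}$. Report $\hat I_1^{F}=H_l$ for the smallest $l\in\{1,\ldots,\ell\}$ with $|H_l|\ge d/2^l$, and report nothing if there is no such $l$.

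\begin{theorem}\label{thm:fdr}
Under the conditions of Theorem~\ref{thm:fwer}, $\hat I_1^F$ has ${\rm FDR}\le\alpha$. Now take the default $\epsilon$, fix $\eta\in(0,1)$, and let $1\le s_1\le s<d/2$ with $\mu^*=\mu^*(s,s_1)\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If at least $s_1$ components have $\rho_i\ge(1+\eta)\tau\mu^*$, then $\PP(i\in\hat I_1^F)\to1$, uniformly over these components and over such models in $\Pcal(s)$.
\item If a test $\tilde I_1$ has ${\rm FDR}\le\alpha+o(1)$ uniformly on $\Pcal(s)$, then some model in $\Pcal(s)$ has at least $s_1$ components with $\rho_i\ge(1-\eta)\tau\mu^*$ and yet $\PP(\tilde I_1\ne\emptyset)\le2\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\subsection{Removing the Moment Condition}

Condition \eqref{eq:mom} may hold only with a large $\kappa$ when some components are very rare. A more conservative $p$-value avoids it. Let $J(\beta)=1/(m_1-1)+\beta/(m_2-1)$, and let $x_i(\beta)$ be the nonnegative solution of
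$$
|\bar P_{1,i}-\beta\bar P_{2,i}|=xD_i(\beta)+\tfrac76x^2J(\beta).
$$

\begin{proposition}\label{prop:free}
Use $p_i(\beta)=\min\{1,4e^{-x_i^2(\beta)/2}\}$ in the graded vote test. Then $\hat I_1$ has ${\rm FWER}\le\alpha$ and $\hat I^F_1$ has ${\rm FDR}\le\alpha$ in every model with $|I_0|>d/2$.
\end{proposition}

\section{Concluding Remarks}

Our optimality statements are first order and concern the worst case over dependence structures. Where the RDB test is valid, it may be more powerful, particularly for moderate $d$ or for components measured much more precisely than the reference. We have not evaluated $C_0$ or carried out numerical experiments, and the power results do not cover the variant in Proposition~\ref{prop:free}. The lower bound for the second term of $\mu^*$ uses strongly correlated blocks, and we have not determined the boundary for independent abundances.

\begin{thebibliography}{99}
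\bibitem[Abraham et~al.(2021)]{abraham} K.~Abraham, I.~Castillo, and E.~Roquain. Sharp multiple testing boundary for sparse sequences. arXiv:2109.13601, 2021.
\bibitem[Benjamini and Heller(2008)]{heller} Y.~Benjamini and R.~Heller. Screening for partial conjunction hypotheses. \emph{Biometrics}, 64:1215--1222, 2008.
\bibitem[Berger and Boos(1994)]{berger} R.~L. Berger and D.~D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}, 89:1012--1016, 1994.
\bibitem[Blanchard and Roquain(2008)]{blanchard} G.~Blanchard and E.~Roquain. Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.}, 2:963--992, 2008.
\bibitem[Brill et~al.(2022)]{brill} B.~Brill, A.~Amir, and R.~Heller. Testing for differential abundance in compositional counts data, with application to microbiome studies. \emph{Ann. Appl. Stat.}, 16(4), 2022.
\bibitem[Butucea et~al.(2018)]{butucea} C.~Butucea, M.~Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.}, 46:1837--1875, 2018.
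\bibitem[Clausen and Willis(2024)]{clausen} D.~S. Clausen and A.~D. Willis. Estimating fold changes from partially observed outcomes with applications in microbial metagenomics. arXiv:2402.05231, 2024.
\bibitem[Efron(2004)]{efron} B.~Efron. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.}, 99:96--104, 2004.
\bibitem[Fieller(1954)]{fieller} E.~C. Fieller. Some problems in interval estimation. \emph{J. R. Stat. Soc. B}, 16:175--185, 1954.
\bibitem[Guo(2023)]{guo} Z.~Guo. Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. \emph{J. R. Stat. Soc. B}, 85:959--985, 2023.
\bibitem[Hommel(1983)]{hommel} G.~Hommel. Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biom. J.}, 25:423--430, 1983.
\bibitem[Jing et~al.(2003)]{jing} B.-Y. Jing, Q.-M. Shao, and Q.~Wang. Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.}, 31:2167--2215, 2003.
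\bibitem[Kotekal and Gao(2024)]{kotekal} S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
\bibitem[Lin and Peddada(2020)]{lin} H.~Lin and S.~Peddada. Analysis of compositions of microbiomes with bias correction. \emph{Nat. Commun.}, 11:3514, 2020.
\bibitem[Mandal et~al.(2015)]{mandal} S.~Mandal, W.~Van~Treuren, R.~A. White, M.~Eggesb{\o}, R.~Knight, and S.~D. Peddada. Analysis of composition of microbiomes: a novel method for studying microbial composition. \emph{Microb. Ecol. Health Dis.}, 26:27663, 2015.
\bibitem[Maurer and Pontil(2009)]{maurer} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. In \emph{Proceedings of COLT}, 2009.
\bibitem[Roquain and Verzelen(2022)]{roquain} E.~Roquain and N.~Verzelen. False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.}, 50(2), 2022.
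\bibitem[R\"uger(1978)]{ruger} B.~R\"uger. Das maximale Signifikanzniveau des Tests ``Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren''. \emph{Metrika}, 25:171--178, 1978.
\bibitem[von Bahr and Esseen(1965)]{bahr} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.
\bibitem[Wang et~al.(2026)]{wcg} Q.~Wang, S.~Chai, and C.~Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992, 2026.
\bibitem[Wang(2023)]{wang} S.~Wang. Robust differential abundance test in compositional data. \emph{Biometrika}, 110:169--185, 2023. Statement numbers refer to arXiv:2101.08765.
\bibitem[Zhou et~al.(2022)]{zhou} H.~Zhou, K.~He, J.~Chen, and X.~Zhang. LinDA: linear models for differential abundance analysis of microbiome compositional data. \emph{Genome Biol.}, 23:95, 2022.
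\end{thebibliography}

\appendix
\section{Appendix}

The proofs of the main results come first. The lemmas they use are proved in Section~\ref{sc:lemmas}.

\subsection{Notation and Block Models}

Put $\gamma=\kappa/\sqrt m$ and
$$
S_i(\beta)=(\bar P_{1,i}-Q_{1,i})-\beta(\bar P_{2,i}-Q_{2,i}),\qquad Z_i(\beta)=S_i(\beta)/D_i(\beta).
$$
The variable $S_i(\beta)$ is a sum of $m_1+m_2$ independent centered terms with total variance $B_i^2(\beta)$. Each term has variance at most $B_i^2(\beta)/m$. Under \eqref{eq:mom}, their third absolute moments sum to at most $\gamma B_i^3(\beta)$. Let $\hat\tau_i$ be $\tau_i$ with $(\hat\sigma_{k,i},\bar P_{k,i})$ in place of $(\sigma_{k,i},Q_{k,i})$, and set $\hat\tau_i=\infty$ if $\bar P_{1,i}\bar P_{2,i}=0$.

A \emph{block model} is defined as follows. Partition $\{1,\ldots,d-1\}$ into blocks, and give each block $U$ a real \emph{position} $\theta_U$. For a constant $\lambda>0$, let
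$$
\lambda_1(\theta)=\lambda e^{\theta m_2/(m_1+m_2)},\qquad\lambda_2(\theta)=\lambda e^{-\theta m_1/(m_1+m_2)}.
$$
For a sample from population $k$, draw independent $Y_U\sim{\rm Poisson}\{\lambda_k(\theta_U)\}$ and put $A_i=Y_U/|U|$ for $i\in U$. Component $d$ has position $0$ and an independent abundance $A_d\sim{\rm Poisson}(\Lambda)$ in both populations. Condition on $\sum_iA_i>0$, and use a constant depth $N^*$.

\subsection{Proof of Theorem~\ref{thm:rdb}}

Put $\delta=\log\log d/(2\sqrt{2\log d})$, so that $s^*/2=d\delta/(C_r\sqrt{2\pi})$. By Mills' ratio, for fixed $a>0$,
\begin{equation}\label{eq:mills}
d\,\bar\Phi\{\sqrt{2\log d}-(a+o(1))\delta\}=(\log d)^{(a-1)/2+o(1)}.
\end{equation}
Also $M=o(\delta)$, and every critical value is $\sqrt{2\log d}+o(\delta)$.

\emph{Part (a).} For $i\in I_0$, let $\mu_i(\beta)=(b-\beta)Q_{2,i}/B_i(\beta)$, so that $R_i=(S_i+\mu_iB_i)/D_i$. The average $\bar\mu(\beta)$ over $I_0$ is continuous and vanishes at $b$. By Lemma~\ref{lm:se}, its limit at $0$ is at least $1/(2\gamma)$ and its limit at $\infty$ is at most $-1/(2\gamma)$. Hence, for large $d$, there are deterministic $\beta_-<b<\beta_+$ with
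$$
\bar\mu(\beta_-)=-\bar\mu(\beta_+)=(1-\eta/2)\delta/C_r.
$$
We first evaluate everything at $\beta_-$. By \eqref{eq:even}, $0\le\mu_i\le(1-\eta/2)\delta$.

If $S_i/B_i>2M-\mu_i$ and $D_i\le2B_i$, then $R_i\ge M$. The Berry--Esseen theorem and Lemma~\ref{lm:tail}(c) give, uniformly over $i\in I_0$,
$$
\PP(R_i\ge M)\ge\Phi(\mu_i-2M)-O(\gamma)=\frac12+\frac{\mu_i}{\sqrt{2\pi}}-o(\delta).
$$
So the number $n_-$ of $i\in I_0$ with $R_i(\beta_-)\ge M$ satisfies
$$
\EE n_-\ge\frac{d-(1-\eta)s^*}2+\Big(1-\frac\eta2-o(1)\Big)\frac{s^*}2=\frac d2+\Big(\frac\eta4-o(1)\Big)s^*.
$$
By \eqref{eq:dep}, the standard deviation of $n_-$ is $o(s^*)$. Thus $\PP(n_->d/2)\to1$.

Next apply Lemma~\ref{lm:tail} with $\epsilon=C_0\gamma\sqrt L=O(1/\log d)$. By its part (b) with a small fixed $\zeta$ and a union bound, with probability tending to one,
$$
R_i\le Z_i+(1-\eta/3)\delta\qquad\text{for all }i\in I_0.
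$$
Let $q$ be the smallest critical value. Since $\epsilon q=o(\delta)$, part (a) of the lemma and \eqref{eq:mills} give $\PP\{\max_{i\in I_0}R_i(\beta_-)>q\}\to0$.

Suppose now that $n_->d/2$ and $\max_{i\in I_0}R_i(\beta_-)\le q$. By Lemma~\ref{lm:se} we may also assume that all sample means are positive, so $0<\beta_V<\infty$. Consider the first iteration that reports some $i\in I_0$. At that iteration $V\supset I_0$. If $\beta_V\le\beta_-$, monotonicity shows that more than half of the statistics in $V$ are at least $M$, so no positive statistic is reported. If $\beta_V>\beta_-$, then $R_i(\beta_V)\le R_i(\beta_-)\le q$. In both cases $i$ is not reported with a positive statistic. The same argument at $\beta_+$, with signs reversed, excludes a negative statistic.

\emph{Part (b).} Take $m_1=m_2=m$, a constant depth $N^*$, and deterministic compositions $P_{k,j,i}=\nu_{k,i}/N^*$ for $i<d$. Component $d$ receives the remaining mass. Let
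$$
s_0=\lfloor(1+\eta)s^*\rfloor-1,\qquad t=(1+\eta/2)\delta/C_r,\qquad f=\eta/(6C_r).
$$
For $s_0$ components, put $(\nu_{1,i},\nu_{2,i})=(1,2)$. For the other $i<d$, put $\nu_{1,i}=(1+t\sqrt{2/m})\nu_{2,i}$, where $\nu_{2,i}=C_r^2$ for $\lceil fd\rceil$ of them and $\nu_{2,i}=1$ for the rest. For large $N^*$, these $d-1-s_0$ components form $I_0$.

As $N^*\to\infty$, the counts of the components $i<d$ converge in total variation to independent Poisson variables. This gives \eqref{eq:dep} for large $N^*$ and $d$. A Poisson variable with mean at least one has kurtosis at most $4$, so \eqref{eq:mom} holds with $\kappa=3>4^{3/4}$. For component $d$, apply this to $N^*-N_{k,j,d}$. The ratio of the maximum to the average in \eqref{eq:even} is one if $C_r=1$. Otherwise it converges, uniformly in $\beta$, to the corresponding ratio for the numbers $\sqrt{\nu_{2,i}}$, which is less than $C_r$.

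The first iteration uses $\beta_V=1$. Fix $d$, and let $N^*\to\infty$ and then $m\to\infty$. The statistics in $I_0$ converge to independent $N(t\sqrt{\nu_{2,i}},1)$ variables, and $s_0$ other statistics tend to $-\infty$. In this limit, the expected number of negative statistics among $i<d$ is at least
$$
s_0+\frac{d-1-s_0}2-\frac{t(d+C_r\lceil fd\rceil)}{\sqrt{2\pi}}\ge\frac d2+\Big(\frac\eta8-o(1)\Big)s^*,
$$
and its variance is at most $d$. So with probability tending to one, the median is negative and the positive direction is tested. At least $fd$ null statistics have mean $(1+\eta/2)\delta$. By \eqref{eq:mills}, one of them exceeds all critical values with probability tending to one. For each $d$, choose $m$ and then $N^*$ large enough.

\emph{Part (c).} Take a block model with $m_1=m_2=m$, $\lambda=2$, one block of size $h$, and singletons otherwise. Place all blocks at $2\delta/\sqrt m$. By Lemma~\ref{lm:block} with $v=1$, we have $I_1=\{d\}$. For large $\Lambda$ and $N^*$, the same lemma gives \eqref{eq:mom} with a fixed $\kappa$, and \eqref{eq:even} with $C_r=2$.

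Let $N^*$, $\Lambda$ and $m$ tend to infinity in this order. The statistics $R_i(1)$, $i<d$, converge to $N(2\delta,1)$ variables that are equal within blocks and independent between blocks. The large block determines the median, which is negative with probability $\Phi(-2\delta)\to1/2$. By \eqref{eq:mills}, some singleton exceeds all critical values with probability tending to one. Conclude as in (b). \qed

\subsection{Proof of Theorem~\ref{thm:fwer}}

If $Q_{1,i}=\beta Q_{2,i}$, then $R_i(\beta)=Z_i(\beta)$, and Lemma~\ref{lm:tail}(a) gives
\begin{equation}\label{eq:valid}
\PP\{p_i(\beta)\le u\}\le u\qquad\text{for }e^{-4L}\le u\le1/4.
\end{equation}
We have $4\le w_l\le\frac32 4^\ell\le6d^2$. Let $6d^2e^{-4L}\le a\le1$, a range that contains $\alpha/2$, and fix $h$ components of $I_0$. If $p_{(d-h+r_l)}(b)\le a/w_l$, then at least $r_l$ of these $h$ components have $p_i(b)\le a/w_l$. Markov's inequality yields
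\begin{equation}\label{eq:cover}
\PP\{G(b)\le a\}\le\sum_{l=1}^\ell\frac{ha}{w_lr_l}\le\sum_{l=1}^\ell\frac a{l(l+1)}\le a.
\end{equation}
In particular, $\PP(b\notin\hat\Bcal)\le\alpha/2$. When $b\in\hat\Bcal$, we have $\bar p_i\ge p_i(b)$. Therefore
$$
{\rm FWER}\le\frac\alpha2+\sum_{i\in I_0}\PP\Big\{p_i(b)\le\frac\alpha{2d}\Big\}\le\alpha.
$$
\qed

\subsection{Proof of Theorem~\ref{thm:power}}

Fix small $\zeta>0$ and $a\in(0,\alpha/2)$. Below, $d$ is large and $C$ denotes constants that depend only on $\zeta,a,\alpha$. Let $z(u)=(1+\epsilon)\sqrt{2\log(1/u)}$. Since $2\bar\Phi(x)\le e^{-x^2/2}$, the inequality $p_i(\beta)\ge u$ implies $|R_i(\beta)|\le z(u)$.

Suppose $\hat\tau_i<\infty$. Put $\hat b_i=\bar P_{1,i}/\bar P_{2,i}$, $y=\beta/\hat b_i$ and $c_k=\hat\sigma_{k,i}/(\sqrt{m_k}\bar P_{k,i})$. Then
$$
|R_i(\beta)|=\frac{|1-y|}{(c_1^2+y^2c_2^2)^{1/2}}\ge\frac{\rho(\beta,\hat b_i)}{\hat\tau_i}.
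$$
By the triangle inequality, if $\hat\tau_i\le(1+\zeta)\tau_i$, $p_i(\beta)\ge u$ and $p_i(b_i)\ge u'$, then
\begin{equation}\label{eq:key}
\rho(\beta,b_i)\le(1+\zeta)\tau_i\{z(u)+z(u')\}.
\end{equation}

We first bound the radius of $\hat\Bcal$. By \eqref{eq:cover}, $G(b)>2a$ with probability at least $1-2a$, and then $G\ge a$ on $\hat\Bcal$. Let $g=d-2s$, $l=\min\{\ell,\lceil\log_2(4d/g)\rceil\}$ and $u=a/w_l$. These satisfy
$$
h-s>g/2,\qquad r_l-1<g/4,\qquad d/g\le2^l\le8d/g.
$$
Call $i$ \emph{bad} if $p_i(b_i)<u$ or $\hat\tau_i>(1+\zeta)\tau_i$. By \eqref{eq:valid} and Lemma~\ref{lm:se}, the expected number of bad components is at most $du+o(g)\le ag/2+o(g)$. So with probability at least $1-2a-o(1)$, at most $g/4$ components are bad.

On these two events, take any $\beta\in\hat\Bcal$. At least $h-r_l+1$ components have $p_i(\beta)\ge u$. At least $h-s-(r_l-1)>g/4$ of them lie in $I_0$ and have $\tau_i\le\tau$, so one of those is not bad. For that component, \eqref{eq:key} gives $\rho(\beta,b)\le2(1+\zeta)\tau z(u)$. Since $\log w_l\le(1+\zeta)\log(d/g)+C$, we obtain
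\begin{equation}\label{eq:radius}
\sup_{\beta\in\hat\Bcal}\rho(\beta,b)\le2(1+\zeta)^2\tau\sqrt{2\log(d/g)}+C\tau
\end{equation}
with probability at least $1-4a-o(1)$.

Now fix a component $i$ and a level $t\in(0,1)$. With probability at least $1-a-o(1)$, we have $p_i(b_i)\ge a$ and $\hat\tau_i\le(1+\zeta)\tau_i$. If $\bar p_i>t$, then $p_i(\beta)>t$ for some $\beta\in\hat\Bcal$. Combining \eqref{eq:key} and \eqref{eq:radius} shows that $\PP(\bar p_i>t)\le5a+o(1)$ whenever
\begin{equation}\label{eq:detect}
\rho_i>(1+\zeta)\tau_i\{z(t)+z(a)\}+2(1+\zeta)^2\tau\sqrt{2\log(d/g)}+C\tau.
\end{equation}
For $t=\alpha/(2d)$ and $(1+\zeta)^2<1+\eta$, the assumption of the theorem implies \eqref{eq:detect} for large $d$. Since $a$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bounds.} Part (a) follows from Theorem~\ref{thm:power}, with $\eta/2$ in place of $\eta$ and $\omega=\eta\mu^*(s,1)/2$.

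For (b), keep the notation of the previous proof, with $2(1+\zeta)^2<2+\eta$. Work on the events that gave \eqref{eq:radius}, and on the event that $\hat\tau_i\le(1+\zeta)\tau_i$ for all $i$. The latter has probability $1-o(1)$ by Lemma~\ref{lm:se}. We claim that, outside a further event of probability at most $a$,
\begin{equation}\label{eq:small}
\sup_{\beta\in\hat\Bcal}\rho(\beta,b)\le C\tau.
\end{equation}
If $s\le d/4$, this is \eqref{eq:radius}. If $s>d/4$, then $\rho_i\ge(2+\eta)\tau\sqrt{2\log d}$ for all $i\in I_1$. With probability at least $1-a$, at most $d/4$ components have $p_i(b_i)<a/4$. For $\beta\in\hat\Bcal$, the level $l=1$ gives $h-r_1+1>d/4$ components with $p_i(\beta)\ge a/4$. By \eqref{eq:key}, one of them has $\rho(\beta,b_i)\le C\tau$. By \eqref{eq:radius} it cannot belong to $I_1$. Hence $b_i=b$, which proves \eqref{eq:small}.

With probability at least $1-a$, all $i\in I_1$ have $p_i(b_i)\ge a/s$. By \eqref{eq:key} and \eqref{eq:small}, an unreported $i\in I_1$ would then satisfy
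$$
\rho_i\le(1+\zeta)\tau\{z(\alpha/(2d))+z(a/s)\}+C\tau=(1+\zeta+o(1))\tau\mu^\circ,
$$
a contradiction. Since $a$ is arbitrary, $\PP(I_1\subset\hat I_1)\to1$.

\medskip
\emph{Setting for the lower bounds.} As in \citet{roquain}, we use indistinguishable mixtures that have different null sets. Let $c=1-\eta/2$ and take block models with $\lambda=1/(cv)$. In each construction the partition is fixed. The positions are random, take finitely many values, and are $O(\tau\sqrt{\log d})=o(1)$. Hence $\lambda_k(\theta_U)>1/v$ for large $d$.

By Lemma~\ref{lm:block}, we can choose common $\Lambda$ and $N^*$ so that all these models satisfy the variance and tail bounds of $\Pcal(s)$, and $(m_1+m_2)e^{-\Lambda}\to0$. Conditioning on positive totals then changes the laws by $o(1)$ in total variation. The data are generated from the Poisson variables by a mechanism that does not involve the positions, so Lemma~\ref{lm:hide} carries over to the data. It suffices to prove each bound for a mixture, since some member of the mixture then satisfies it too.

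\medskip
\emph{Lower bound in (a).} We prove the more general Theorem~\ref{thm:fdr}(b). The present claim is its case $s_1=1$, because ${\rm FDR}\le{\rm FWER}$. Let $g=d-2s$. By passing to subsequences, assume that each of $d/g$ and $d/s_1$ is either bounded or tends to infinity.

Suppose first that $d/g$ is bounded. Then $n=\lfloor(d-1)/s_1\rfloor\to\infty$ and $\mu^*\sim\sqrt{2\log n}$. Form $n$ blocks of size $s_1$, and leave the other components as singletons. Place one of the $n$ blocks, chosen uniformly, at $c\tau\sqrt{2\log n}$, and place everything else at $0$. The components of the chosen block have $\rho_i\sim c\tau\mu^*$. By Lemma~\ref{lm:hide}, this mixture is within $o(1)$ of the model with all positions $0$. In that model, $\PP(\tilde I_1\ne\emptyset)={\rm FDR}\le\alpha+o(1)$.

Suppose next that $d/g\to\infty$, so that $s\sim d/2$. Let
$$
n=\lfloor s/(2g)\rfloor,\qquad\Delta=c\tau\sqrt{2\log(n+1)}.
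$$
Define an auxiliary mixture $\PP_*$ as follows.
\begin{enumerate}[label=(\roman*)]
\item Form $2n+1$ blocks of size $g$. In uniformly random order, place $n$ of them at $0$, one \emph{middle} block at $\Delta$, and $n$ at $2\Delta$.
\item Split the other $2(s-ng)$ components into fixed sets $F_0\ni d$ and $F_1$, each of size $s-ng\ge s/2$. Place $F_0$ at $0$ and $F_1$ at $2\Delta$.
\item If $d/s_1\to\infty$, form $n'=\lfloor s/(2s_1)\rfloor$ blocks of size $s_1$ inside $F_1$. Choose one of them uniformly and independently, and \emph{lift} it to $2\Delta+c\tau\sqrt{2\log n'}$.
\end{enumerate}
All remaining components are singletons. Let $J_0$ be the set of components with position at most $\Delta$, and $J_1$ the set with position at least $\Delta$. Both have size $d-s$, and together they cover all components.

Define $\PP_0$ from $\PP_*$ by moving the middle block to $0$, keeping the sets $J_0,J_1$ as labels. This is a mixture of models in $\Pcal(s)$ with $I_0=J_0$. Each of them has at least $s_1$ components with $\rho_i\sim c\tau\mu^*$. These are the components of the lifted block if $d/s_1\to\infty$, and all $s$ differential components otherwise. Given $J_0$, the middle block is uniform among the $n+1$ blocks of (i) inside $J_0$. The Poisson variables outside these blocks are independent of them and have the same conditional law under $\PP_*$ and $\PP_0$. By Lemma~\ref{lm:hide}, the joint laws of $({\rm data},J_0)$ under $\PP_*$ and $\PP_0$ are within $o(1)$.

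Define $\PP_1$ from $\PP_*$ by moving the middle block, and the lifted block if there is one, to $2\Delta$. This is a mixture of models in $\Pcal(s)$ with $I_0=J_1$. Condition on $J_1$ and apply Lemma~\ref{lm:hide} once for each moved block. The joint laws of $({\rm data},J_1)$ under $\PP_*$ and $\PP_1$ are then within $o(1)$.

Since $J_0$ and $J_1$ cover all components,
$$
1\{\tilde I_1\ne\emptyset\}\le\frac{|\tilde I_1\cap J_0|}{\max(|\tilde I_1|,1)}+\frac{|\tilde I_1\cap J_1|}{\max(|\tilde I_1|,1)}.
$$
Under $\PP_*$, the two expectations on the right are within $o(1)$ of the FDR under $\PP_0$ and under $\PP_1$. Hence
$$
\PP_0(\tilde I_1\ne\emptyset)\le\PP_*(\tilde I_1\ne\emptyset)+o(1)\le2\alpha+o(1).
$$

\emph{Lower bound in (b).} We may assume that $s$ is bounded or tends to infinity. Let $\Delta_0=c\tau\sqrt{2\log(d-s)}$. Let $\Delta_1=0$ in the first case and $\Delta_1=c\tau\sqrt{2\log s}$ in the second. Use singleton blocks. Under $\PP_*$, in uniformly random order, place $s-1$ \emph{top} components at $\Delta_0+\Delta_1$, one middle component at $\Delta_0$, and the other $d-1-s$ at $0$. Let $J_0$ be the complement of the top components. Let $J_1$ consist of the top components and the middle one.

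Moving the middle component to $0$ gives a mixture $\PP_0$ with $I_0=J_0$. Moving it to $\Delta_0+\Delta_1$ gives a mixture $\PP_1$ with $I_1=J_1$ and $\rho_i\sim c\tau\mu^\circ$ on $I_1$. As before, Lemma~\ref{lm:hide} shows that the laws of $({\rm data},J_r)$ under $\PP_*$ and $\PP_r$ are within $o(1)$ for $r=0,1$. The sets $J_0$ and $J_1$ intersect, so
$$
\PP_1(I_1\subset\tilde I_1)\le\PP_*(\tilde I_1\cap J_0\ne\emptyset)+o(1)\le\PP_0(\tilde I_1\cap I_0\ne\emptyset)+o(1)\le\alpha+o(1).
$$
\qed

\subsection{Proof of Theorem~\ref{thm:fdr}}

When $b\in\hat\Bcal$, the false discovery proportion is at most
$$
\sum_{l=1}^\ell\frac{2^l}d\sum_{i\in I_0}1\{p_i(b)\le\alpha/(2w_l)\}.
$$
By \eqref{eq:valid}, this sum has expectation at most $\alpha/2$. Adding $\PP(b\notin\hat\Bcal)\le\alpha/2$ gives ${\rm FDR}\le\alpha$.

For (a), let $l=\lceil\log_2(d/\lceil s_1/2\rceil)\rceil$ and $t=\alpha/(2w_l)$. Then $1\le l\le\ell$ and $2^l\le4d/s_1$, so $z(t)\le(1+\zeta)\sqrt{2\log(d/s_1)}+C$. Since $\mu^*\to\infty$, every component with $\rho_i\ge(1+\eta)\tau\mu^*$ satisfies \eqref{eq:detect} for large $d$. Hence $\PP(i\in H_l)\to1$ uniformly over these components. Markov's inequality, applied to $s_1$ of them, gives $|H_l|\ge\lceil s_1/2\rceil\ge d/2^l$ with probability tending to one. On that event $\hat I_1^F\supset H_l$, because the sets $H_l$ decrease in $l$. Part (b) was proved in the previous subsection. \qed

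\subsection{Proof of Proposition~\ref{prop:free}}

Let $i\in I_0$ and $x>0$, and evaluate everything at $b$. The summands of $S_i$ are bounded in absolute value by $J$. Bernstein's inequality gives $\PP(|S_i|\ge xB_i+x^2J/6)\le2e^{-x^2/2}$. For independent identically distributed variables in $[0,1]$, Theorem 10 of \citet{maurer} states that
$$
\PP\big(\sigma_{k,i}>\hat\sigma_{k,i}+x/\sqrt{m_k-1}\big)\le e^{-x^2/2}.
$$
So $\PP(B_i>D_i+xJ)\le2e^{-x^2/2}$, and $\PP\{x_i(b)\ge x\}\le4e^{-x^2/2}$. Thus $\PP\{p_i(b)\le u\}\le u$ for all $u$. The proofs of FWER and FDR control used no other property of the $p$-values. \qed

\subsection{Technical Lemmas}\label{sc:lemmas}

We use two published results on independent centered variables $\xi_j$ with sum $S$. The first, due to \citet{bahr}, is $\EE|S|^r\le2\sum_j\EE|\xi_j|^r$ for $1\le r\le2$.

The second is the third moment case of Theorem 2.1 of \citet{jing}. Suppose the variances are positive. Let $T^2=\sum_j\xi_j^2$, $B^2=\EE T^2$ and $\sum_j\EE|\xi_j|^3\le\gamma B^3$. There is an absolute constant $C_1>1$ such that
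\begin{equation}\label{eq:jsw}
\PP(|S|\ge yT)\le2\bar\Phi(y)\exp\{C_1\gamma(1+y)^3\}
\end{equation}
for all $y\ge0$ with $y^2\max_j\EE\xi_j^2\le B^2$ and $C_1\gamma(1+y)\le1$.

\begin{lemma}\label{lm:tail}
Assume \eqref{eq:mom} and $C_0\gamma\sqrt L\le\epsilon\le1$, where $C_0$ is a large absolute constant. For each $i$ and each fixed $\beta>0$:
\begin{enumerate}[label=(\alph*)]
\item $\PP\{|Z_i|\ge(1+\epsilon)x\}\le2\bar\Phi(x)$ whenever $e^{-4L}\le2\bar\Phi(x)\le1/4$;
\item $\PP\{D_i<(1-\zeta)B_i\}\le2e^{-8L}+\exp\{-\zeta^3/(8\gamma^2)\}$ for $\epsilon\le\zeta<1$;
\item $\PP\{D_i^2>\frac m{m-1}(1+\zeta)B_i^2\}\le4\gamma\zeta^{-3/2}$ for $\zeta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$. A population with zero variance contributes nothing and is omitted, and the claims are trivial if $B=0$. Let $S^{(k)}$ and $T_k^2$ be the sum and the sum of squares of the summands of $S$ from population $k$. Then $T^2=\sum_kT_k^2$ and
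\begin{equation}\label{eq:D}
D^2=\sum_k\frac{m_k}{m_k-1}\Big\{T_k^2-\frac{(S^{(k)})^2}{m_k}\Big\}.
\end{equation}
For $1\le y\le1/(2C_1\gamma)$, inequality \eqref{eq:jsw} applies to $(S,T)$ and to each $(S^{(k)},T_k)$, with exponent at most $8C_1\gamma y^3$.

Take $y_0=\sqrt\epsilon/(32C_1\gamma)$. Then $y_0^2/m\le\epsilon/4$, and $y_0^2\ge32L/\epsilon$ if $C_0$ is large. Hence $\PP(|S^{(k)}|\ge y_0T_k)\le e^{-y_0^2/4}\le e^{-8L/\epsilon}$. By \eqref{eq:D},
\begin{equation}\label{eq:DT}
D^2\ge(1-\epsilon/4)T^2>0\qquad\text{with probability at least }1-2e^{-8L/\epsilon}.
\end{equation}

(a) Put $u=2\bar\Phi(x)$, so that $1\le x\le\sqrt{8L}$. On the event in \eqref{eq:DT}, $|Z|\ge(1+\epsilon)x$ implies $|S|\ge yT$ with $y=(1+\epsilon/2)x$. We have $\bar\Phi(y)\le\bar\Phi(x)e^{-(y^2-x^2)/2}$. For large $C_0$, it follows that
$$
\PP(|S|\ge yT)\le u\exp(-\epsilon x^2/2+64C_1\gamma x^3)\le ue^{-\epsilon/4}\le u(1-\epsilon/5).
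$$
Since $L>1$, the exceptional probability in \eqref{eq:DT} is at most $2ue^{-4/\epsilon}\le u\epsilon/5$.

(b) The inequality $e^{-y}\le1-y+y^{3/2}$ for $y\ge0$ gives $\EE\exp(-tT^2/B^2)\le\exp(-t+\gamma t^{3/2})$. Taking $t=\zeta^2/(4\gamma^2)$ yields $\PP\{T^2\le(1-\zeta)B^2\}\le\exp\{-\zeta^3/(8\gamma^2)\}$. Combine this with \eqref{eq:DT}.

(c) By \eqref{eq:D}, $D^2\le mT^2/(m-1)$. The von Bahr--Esseen inequality gives $\EE|T^2/B^2-1|^{3/2}\le4\gamma$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lm:se}
Under \eqref{eq:mom}, $\sigma_{k,i}\le2\kappa Q_{k,i}$. Suppose also that $\gamma^2\log d\to0$, and fix $\zeta\in(0,1)$. Then, uniformly in $i$ and $k$,
$$
\PP\{\bar P_{k,i}\le(1-\zeta)Q_{k,i}\}=o(1/d),\qquad\PP\{\hat\tau_i>(1+\zeta)\tau_i\}=o(1).
$$
Under \eqref{eq:tail}, the second probability is also $o(1/d)$.
\end{lemma}

\begin{proof}
Write $X=\hat P_{k,1,i}\ge0$, with mean $Q$ and variance $\sigma^2$. By the Cauchy--Schwarz inequality, $\sigma^4\le\EE|X-Q|\,\EE|X-Q|^3\le2Q\kappa\sigma^3$. This proves the first claim and gives $\EE X^2\le5\kappa^2Q^2$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, then gives
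$$
\PP\{\bar P_{k,i}\le(1-\zeta)Q\}\le\exp\{-\zeta^2/(10\gamma^2)\}=o(1/d).
$$
Outside these events for $k=1,2$, we have $\hat\tau_i/\tau_i\le D_i(b_i)/\{(1-\zeta)B_i(b_i)\}$. Since $\zeta$ is arbitrary, Lemma~\ref{lm:tail}(c) gives the bound $o(1)$.

Under \eqref{eq:tail}, put $W_j=(\hat P_{k,j,i}-Q)/\sigma$, $Y=\min(W_1^2,m_k)$ and $t=1/(2K\sqrt{m_k})$. Then $tY\le|W_1|/(2K)$, so
$$
\EE e^{tY}\le1+t+t^2\,\EE\big(W_1^4e^{|W_1|/(2K)}\big)\le e^{t+C_Kt^2}.
$$
Therefore
$$
\PP\Big\{\sum_jW_j^2>(1+\zeta)m_k\Big\}\le2m_ke^{-\sqrt{m_k}/K}+C_K'e^{-\zeta\sqrt{m_k}/(2K)}=o(1/d).
$$
The last claim follows because $(m_k-1)\hat\sigma^2_{k,i}\le\sigma^2\sum_jW_j^2$.
\end{proof}

\begin{lemma}\label{lm:block}
Consider a block model in which all $\lambda_k(\theta_U)>1/v$, and let $K\ge8\max(1,\sqrt v)$. Then $b_i=b_de^{\theta_U}$ for $i\in U$. Let $N^*\to\infty$ and then $\Lambda\to\infty$. The vector $(\Lambda\hat P_{k,1,i})_{i<d}$ converges in law to the vector with entries $Y_U/|U|$, and $\sigma^2_{k,i}/Q^2_{k,i}\to1/\lambda_k(\theta_U)$ for $i\in U$. Eventually $0<\sigma^2_{k,i}\le vQ_{k,i}^2$ and the moment bound in \eqref{eq:tail} hold for all $i\le d$.
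\end{lemma}

\begin{proof}
Given their total, independent Poisson variables are multinomial. Hence $Q_{k,i}/Q_{k,d}=\lambda_k(\theta_U)/(|U|\Lambda)$, which gives $b_i$. As $N^*\to\infty$, $\hat P$ converges boundedly in probability to $P$. So it suffices to prove the other claims for $P$, with strict inequalities.

Let $Y$ be one of the $Y_U$, or their sum. It is Poisson with some mean $\nu>1/v$. Put $X=\Lambda Y/\sum_iA_i$. Every $P_i$, including $P_d$, is an affine function of such an $X$. As $\Lambda\to\infty$, $\sum_iA_i/\Lambda\to1$ in probability, which gives the convergence in law. Moreover $X\le\Lambda$, $X\le2Y$ when $A_d\ge\Lambda/2$, and $\PP(A_d<\Lambda/2)\le e^{-\Lambda/8}$. Thus $\EE e^{X/8}$ stays bounded.

It follows that the mean and variance of $X$ tend to $\nu$. So the squared coefficient of variation of $P_i$ tends to $1/\nu<v$ for $i<d$, and to $0$ for $i=d$. Since $K\sqrt\nu>8$, the exponential moment in \eqref{eq:tail} tends to $\EE e^{|W|/K}$, where $W=(Y-\nu)/\sqrt\nu$. The Poisson moment generating function gives $\EE e^{8|W|/K}\le2e^{64/K^2}\le2e$. By Jensen's inequality, $\EE e^{|W|/K}\le(2e)^{1/8}<2$.
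\end{proof}

\begin{lemma}\label{lm:hide}
Fix $c\in(0,1)$, and let $\lambda=1/(cv)$ and $\tau^2=v(1/m_1+1/m_2)$. Let $F_\theta$ be the joint law of the $m_1+m_2$ independent Poisson variables of one block at position $\theta$. Suppose $n\to\infty$, $|\theta|+|\theta'|\to0$ and $|\theta'-\theta|\le c\tau\sqrt{2\log n}$. Then replacing one uniformly chosen factor of $F_\theta^{\otimes n}$ by $F_{\theta'}$ changes the law by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
The laws $F_\theta$ form an exponential family with natural parameter $\theta$ and cumulant function $\psi(\theta)=m_1\lambda_1(\theta)+m_2\lambda_2(\theta)$. It satisfies
$$
\psi''(\theta)\le e^{|\theta|}\frac{\lambda m_1m_2}{m_1+m_2}=\frac{e^{|\theta|}}{c\tau^2}.
$$
Let $u=1-c$, $\Delta=\theta'-\theta$ and $X=dF_{\theta'}/dF_\theta$. Under $F_\theta$, Taylor's formula at $\theta'$ gives
\begin{align*}
\log\EE X^{1+u}&=\psi(\theta'+u\Delta)-(1+u)\psi(\theta')+u\psi(\theta'-\Delta)\\
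&\le(1+o(1))\frac{u(1+u)\Delta^2}{2c\tau^2}\le(u-u^3+o(1))\log n.
\end{align*}
The likelihood ratio of the mixture is the average of $n$ independent copies $X_j$ of $X$. By the von Bahr--Esseen inequality and $|X-1|\le\max(X,1)$,
$$
\EE\Big|\frac1n\sum_{j=1}^nX_j-1\Big|^{1+u}\le4n^{-u}\,\EE X^{1+u}\le4n^{-u^3+o(1)}\to0.
$$
Hence the likelihood ratio tends to one in $L^1$.
\end{proof}

\end{document}
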